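# Valid inequalities with small integrality gaps for the metric delivery man problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We generalize van Eijl's quadratic inequalities for the delivery man problem. We then bound the resulting integrality gaps for symmetric travel times that satisfy the triangle inequality, in the absence of time windows. The original inequalities leave a gap as large as the number of customers. A subclass of ours, in the same variables and separable in polynomial time, has gap at most 4.41. A further strengthening, whose right-hand side is NP-hard to evaluate, has gap below 2.673. The best earlier bound for relaxations based on such path subproblems was 3.03. We do not improve the bound 3.5912 known for time-indexed relaxations that can be solved near-optimally in polynomial time.

## 1 Introduction

This paper is concerned with lower bounds for the delivery man problem (DMP), also called the minimum latency problem. A vehicle leaves a depot and visits $n$ customers, and the sum of the visiting times is to be minimized.

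Van Eijl [8] formulated the DMP with a binary variable and a time variable on each arc. Her main results are quadratic inequalities modeled on those of Queyranne [16] for single-machine scheduling, together with their linearizations. She separated them heuristically and measured their effect experimentally, and she concluded that stronger bounds were needed. Polyhedral results for a different formulation are given by Heilporn, Cordeau and Laporte [14].

Worst-case guarantees are known for *metric* instances, in which the travel times are symmetric and satisfy the triangle inequality. They rest on the concatenation of closed walks, introduced by Blum et al. [4] and refined by Goemans and Kleinberg [10]. Chaudhuri et al. [7] obtained the ratio 3.5912 with respect to the *stroll bound*, the sum over $k$ of the length of a shortest path from the depot through $k$ customers. Archer and Blasiak [1] showed that the optimum is at most 3.03 times this bound.

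Time-indexed relaxations were introduced by Chakrabarty and Swamy [6]. Post and Swamy [15] proved a gap of at most 3.5912 for a relaxation that can be solved near-optimally in polynomial time. From [1] they also deduced a gap of at most 3.03 for the configuration LP of [6], whose columns are paths. As far as we know, these are the best published gaps. Approximation schemes exist for special metrics [17].

We derive one quadratic inequality, valid for all nonnegative travel times, that contains those of Queyranne and Propositions 1 and 3 of [8]. The linearizations used in the experiments of [8] belong to a subclass that can be separated exactly by sorting. For metric instances without time windows we prove the following.

- The inequalities of [8] can leave a gap of $n$.
- Another subclass of our inequalities, separable in polynomial time, reduces the gap to at most 4.41.
- A strengthening of that subclass reduces the gap to less than 2.673. Its right-hand side comes from the same NP-hard path problems as the stroll bound, with a discount for paths that end far from the depot.
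- Without the discount the gap is less than 2.961. This improves 3.03 for the stroll bound and the configuration LP themselves.

The last two results concern the strength of lower bounds. They do not give a better polynomial-time approximation algorithm for general metrics.

Section 2 recalls the formulation. The inequalities are derived in Section 3, and their separation is the subject of Section 4. Section 5 contains the worst-case analysis.

## 2 Problem formulation

Let $V=\{1,\dots,n\}$ be the set of customers, let $0$ be the depot, and let $A$ be the arc set of the complete directed graph on $V\cup\{0\}$. Arc $a$ has travel time $p_a\in\mathbb Z_{\ge0}$. We put $d_i=p_{0i}$ and $d_0=0$. The arcs entering and leaving a node set $U$ are denoted by $\delta^-(U)$ and $\delta^+(U)$. A vector evaluated on a set or a path stands for the sum of its entries there.

A *tour* $(x,t)$ consists of the incidence vector $x$ of a Hamiltonian cycle and a vector $t$ of departure times. If the cycle uses $a=(i,j)$, then $t_a$ is the time at which it leaves $i$. Otherwise $t_a=0$. The depot is left at time 0, so $t_{0j}=0$. We write $t_i=\sum_j t_{ij}$. With $C=n\max_a p_a$, the linear constraints of [8] are $x\ge0$ and

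$$x(\delta^+(i))=x(\delta^-(i))=1,\qquad i\in V\cup\{0\},\tag{1}$$

$$\sum_{a\in\delta^-(j)}(t_a+p_ax_a)=t_j,\qquad j\in V,\tag{2}$$

$$0\le t_a\le Cx_a,\qquad a\in A.\tag{3}$$

We minimize $\sum_i w_it_i$ for given weights $w\ge0$ and denote the optimum by $Z^*$. The ordinary DMP has $w_i=1$. The integrality gap of a relaxation with value $Z$ is the worst ratio $Z^*/Z$.

In the problem with integer time windows $[e_i,l_i]$ the vehicle may wait. The equality in (2) then becomes "$\le$", and for $i\in V$ the bounds (3) become $e_ix_{ij}\le t_{ij}\le l_ix_{ij}$. We set $e_0=0$.

A *stroll* is a simple path that starts at the depot, possibly without arcs.

## 3 Valid inequalities

Nothing in this section requires symmetry or the triangle inequality. All inequalities remain valid when waiting is allowed.

### 3.1 Inequalities for the delivery man problem

Queyranne's argument uses only the fact that the work completed at any moment does not exceed the elapsed time. We apply it to other ways of measuring work. Call $\lambda\in\mathbb R^A_{\ge0}$ *admissible* if $\lambda(P)\le p(P)$ whenever $P$ consists of the first $k$ arcs of a tour, for some $k$.

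**Proposition 1** *If $\lambda$ is admissible, then every tour satisfies*

$$\sum_{a\in A}\lambda_a(t_a+p_ax_a)\ \ge\ \frac12\Big(\sum_{a\in A}\lambda_ax_a\Big)^2+\frac12\sum_{a\in A}\lambda_a^2x_a.\tag{4}$$

**Proof.** Let $a_1,\dots,a_{n+1}$ be the arcs of the tour in order. Then

$$t_{a_k}+p_{a_k}\ge\sum_{h\le k}p_{a_h}\ge\sum_{h\le k}\lambda_{a_h}.$$

Multiply by $\lambda_{a_k}$ and sum over $k$. $\square$

We linearize as in [8]. If $y=\sum_a\lambda_ax_a$ does not lie strictly between $\gamma_1$ and $\gamma_2$, then $(y-\gamma_1)(y-\gamma_2)\ge0$. This gives the next statement.

**Lemma 2** *Let $\lambda$ be admissible and let $\gamma_1\le\gamma_2$. If no tour has $\gamma_1<\sum_a\lambda_ax_a<\gamma_2$, then*

$$\sum_{a\in A}\lambda_a(t_a+p_ax_a)\ \ge\ \frac12\sum_{a\in A}\lambda_a(\gamma_1+\gamma_2+\lambda_a)x_a-\frac12\gamma_1\gamma_2\tag{5}$$

*is a valid inequality.*

The simplest admissible vectors agree with $p$ on an arc set $F$ and vanish elsewhere. For these we call (4) and (5) *arc-set inequalities*. They include the following.

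- Propositions 1 and 3 and Lemmas 2 and 4 of [8]. Here $F$ consists of the arcs from $S\cup\{0\}$ to $S$, or of the arcs leaving the depot and the arcs within $V$ that have an end in $S$.
- Queyranne's inequalities, when $p_{ij}=p_i$ and $p_0=0$. Here $F$ consists of all arcs with tail in $S$. As noted in [8], the inequalities given there do not specialize to these for $S\ne V$.

For an arc set, $y$ is an integer. We may therefore take $\gamma_1=\gamma$ and $\gamma_2=\gamma+1$ for any integer $\gamma\ge0$, which yields

$$\sum_{a\in F}p_a\Big(\big(\gamma+\tfrac12-\tfrac12p_a\big)x_a-t_a\Big)\le\tfrac12\gamma(\gamma+1).\tag{6}$$

Arc-set inequalities say nothing about a customer who is reached and left by arcs of length zero. Proposition 1 can do so, since $\lambda_a$ may exceed $p_a$. We construct such vectors from packings of cuts, the moats of primal-dual methods [11].

Choose $\mu_{U,i}\ge0$ for $i\in U\subseteq V$, and $\pi_i\ge0$ for $i\in V$. Put $\mu_U=\sum_{i\in U}\mu_{U,i}$ and $\pi_0=0$, and suppose that

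$$\sum_{U:\,(i,j)\in\delta^-(U)}\mu_U+\pi_j-\pi_i\le p_{ij},\qquad (i,j)\in A,\ j\ne0.\tag{7}$$

The *share* of customer $i$ is $q_i=\sum_{U\ni i}\mu_{U,i}$.

**Proposition 3** *Let $q$ be the shares of a solution of (7). Then every tour satisfies $\sum_iq_it_i\ge\frac12q(V)^2+\frac12\sum_iq_i^2$. Consequently, for every real $\gamma$,*

$$\sum_{i\in V}q_i(\gamma-t_i)\le\tfrac12\gamma^2\tag{8}$$

*is a valid inequality.*

**Proof.** Sum (7) along a stroll $P$. The terms in $\pi$ telescope to a nonnegative number, and $P$ enters every set $U$ that it meets. Hence $p(P)$ is at least the total share of the customers on $P$.

It follows that $\lambda_{ij}=q_j$ for $j\in V$, with $\lambda_{i0}=0$, is admissible. By (1) and (2), inequality (4) for this $\lambda$ gives the first claim. The second follows from $\frac12q(V)^2\ge\gamma q(V)-\frac12\gamma^2$. $\square$

We call (8) the *cut inequalities at level* $\gamma$. They use a linear lower bound on the length needed to collect a given total share. We now replace this bound by the exact length, and we introduce a discount.

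Fix $\kappa\in[0,1)$ and weights $w\ge0$, and let $W=w(V)$. For a stroll $P$ with last node $v$, put $\psi(P)=p(P)-\kappa d_v$. For $0\le u\le W$, define

$$\Lambda(u)=\min\{\psi(P)\mid P\text{ is a stroll that misses customers of total weight at most }u\}.$$

For $\kappa=1$, the quantity $\psi(P)$ would be the excess of a path, as used in orienteering [5].

**Proposition 4** *For all $w\ge0$ and $\kappa\in[0,1)$,*

$$\sum_{i\in V}w_it_i\ \ge\ Z_\kappa:=\kappa\sum_{i\in V}w_id_i+\int_0^W\Lambda(u)\,du\tag{9}$$

*is a valid inequality.*

**Proof.** Number the customers in the order of the tour, and let $R_k=\sum_{i>k}w_i$. The part of the tour that ends at customer $k$ misses weight $R_k$. Thus $\Lambda(u)\le t_k-\kappa d_k$ on the interval $[R_k,R_{k-1})$, which has length $w_k$. Integrate and sum over $k$. $\square$

We call (9) a *stroll inequality*. For $w=q$ and $\kappa=0$ we have $\Lambda(u)\ge q(V)-u$, so the stroll inequalities imply the cut inequalities. For unit weights, $Z_0$ is the stroll bound of [7].

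### 3.2 Inequalities for the delivery man problem with time windows

The inequalities of [8] that involve time windows also extend to arbitrary arc sets. Propositions 5 and 6 of that paper are obtained below by taking for $F$ the arcs within a set $S$.

**Proposition 5** *Let $F\subseteq A$ and $y=\sum_{a\in F}p_ax_a$. If $e_i\ge e$ for every tail $i$ of an arc in $F$, then every tour satisfies*

$$\sum_{a\in F}p_at_a\ge ey+\tfrac12y^2-\tfrac12\sum_{a\in F}p_a^2x_a.\tag{10}$$

*If every head $j$ of an arc in $F$ is a customer with $l_j\le l$, then every tour satisfies*

$$\sum_{a\in F}p_at_a\le ly-\tfrac12y^2-\tfrac12\sum_{a\in F}p_a^2x_a.\tag{11}$$

**Proof.** Let $a_1,\dots,a_r$ be the arcs of $F$ on the tour, in order. In the first case $t_{a_k}\ge e+\sum_{h<k}p_{a_h}$. In the second case $t_{a_k}\le l-\sum_{h\ge k}p_{a_h}$. Multiply by $p_{a_k}$ and sum. $\square$

Both inequalities are linearized by $y^2\ge(2\gamma+1)y-\gamma(\gamma+1)$, for integers $\gamma\ge0$.

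## 4 A cutting plane procedure

Let $(\hat x,\hat t)$ be a rational solution of the linear constraints of Section 2. We first consider arc sets. The method extends Queyranne's sorting algorithm [16], and the sorting key corresponds to the mean busy time used by Goemans [9].

**Proposition 6** *A most violated inequality (6) can be found with $O(n^2\log n)$ operations. For the linearizations of (10) and (11), $O(n^3)$ operations suffice.*

**Proof.** Arcs with $\hat x_a=0$ have $\hat t_a=0$ and can be ignored. For the others put $m_a=\hat t_a/\hat x_a+p_a/2$. The contribution of $a$ to the left-hand side of (6) is $p_a\hat x_a(\gamma+\frac12-m_a)$. Hence, for every $\gamma$, some best set $F$ is an initial segment of the arcs in order of increasing $m_a$.

For fixed $F$, let $\hat y=\sum_{a\in F}p_a\hat x_a$. Raising $\gamma$ by one changes the violation by $\hat y-\gamma-1$, so $\gamma=\lfloor\hat y\rfloor$ is best. One pass through the sorted list examines all candidates.

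For (10) and (11) the contributions are $p_a\hat x_a(\gamma+\frac12+e-m_a)$ and $p_a\hat x_a(\gamma+\frac12-l+m_a)$. Only $O(n)$ values of $e$ and $l$ matter. For each of them we make one pass through the eligible arcs, in increasing order for (10) and decreasing order for (11). $\square$

For the cut inequalities at level $\gamma$, consider the following linear program. Its variables $z_a\ge0$ belong to the arcs that do not enter the depot.

$$\begin{aligned}
\text{minimize }\ &\textstyle\sum_ap_az_a\\
\text{s.t. }\ &z(\delta^-(U))\ge\gamma-\hat t_i, && i\in U\subseteq V,\\
&z(\delta^-(j))\ge z(\delta^+(j)), && j\in V.
\end{aligned}\tag{12}$$

**Lemma 7** *Let $\gamma$ be rational. The vector $\hat t$ satisfies all cut inequalities at level $\gamma$ if and only if the optimum of (12) is at most $\gamma^2/2$. If it does not, a violated inequality can be found in polynomial time.*

**Proof.** Program (12) is feasible and bounded. Its dual maximizes $\sum_iq_i(\gamma-\hat t_i)$ subject to (7), which proves the equivalence. The constraints of (12) can be separated by minimum cut computations. An optimal basic dual solution can therefore be found in polynomial time [12]. $\square$

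Few levels are needed. Let $J$ be the smallest nonnegative integer with $(7/2)^{J-1}\ge C$. For the problem without time windows, our procedure starts from (1)–(3). It adds violated inequalities (6), and violated cut inequalities at the levels $(7/2)^j$, $0\le j\le J$. Let $Z_{\rm cut}$ be the value of the resulting relaxation. By the equivalence of separation and optimization [12], $Z_{\rm cut}$ can be computed in polynomial time.

## 5 Quality of the lower bounds

Throughout this section the travel times are metric. Any walk from the depot through all customers can then be shortcut to a tour that reaches each customer no later than the walk first does. There are no time windows except in Proposition 11.

### 5.1 Arc-set inequalities

**Proposition 8** *Consider (1)–(3) together with all linear arc-set inequalities and all valid linear inequalities in $x$ alone. For unit weights, the gap of this relaxation is at least $n$. If the inequalities $t_{ij}\ge d_ix_{ij}$ are added, the gap is still at least $\sqrt n/3$ whenever $n$ is a square.*

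**Proof.** Divide $n=ms$ customers into $m$ clusters of size $s$. Travel times are 0 within a cluster and 1 otherwise. The $k$-th cluster to be reached is reached at time $k$ or later, so $Z^*=sm(m+1)/2$.

Visit the clusters in a fixed order, each in a uniformly random internal order, and let $(x,t)$ be the average of these tours. On the arcs within clusters, redefine $t_a=\beta x_a$, where $\beta\in\{0,1\}$. This affects no arc-set inequality, because these arcs have $p_a=0$. It also preserves (3). At a customer of cluster $k$, both sides of (2) equal $k/s+\beta(s-1)/s$. The point is therefore feasible, with value $m(m+1)/2+\beta m(s-1)$.

For $\beta=0$ and $m=1$ the ratio is $n$. For $\beta=1$ the point satisfies $t_{ij}\ge d_ix_{ij}$, and $s=m$ gives the ratio $m(m+1)/(3m-1)\ge m/3$. $\square$

### 5.2 Cut inequalities

We use the following theorem of Bang-Jensen, Frank and Jackson [3]; see also [15, Theorem 3.1].

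> Let a digraph have a root and nonnegative integer arc capacities. Suppose that at every node other than the root, the entering capacity is at least the leaving capacity. Then for each integer $K\ge1$ there are $K$ out-arborescences from the root, not necessarily spanning, that together respect the capacities. They can be chosen so that each node $i$ lies in at least $\min\{K,\nu_i\}$ of them, where $\nu_i$ is the maximum flow value from the root to $i$.

**Lemma 9** *Let $\gamma,b>0$ be rational, and let the rational vector $t$ satisfy the cut inequalities at level $\gamma$. Then there is a random tree $T$ containing the depot such that*

$$\mathbb E\,p(T)\le b\gamma/2,\qquad \Pr[i\in T]\ge\min\{1,\ b(1-t_i/\gamma)\}\quad(i\in V).$$

*If $\gamma=1$, then moreover $t_i\ge\frac12$ for every customer with $d_i>0$.*

**Proof.** Let $z$ be a rational optimal solution of (12). By Lemma 7 it has length at most $\gamma^2/2$. Choose $K$ such that $Kbz/\gamma$ is integral, apply the theorem with these capacities, and pick one of the $K$ arborescences uniformly at random.

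If $\gamma=1$ and $t_i<1$, then $z$ supports a flow of value $1-t_i$ from the depot to $i$. Thus $(1-t_i)d_i\le\frac12$. Since $d_i$ is an integer, the last claim follows. $\square$

The next proof uses the concatenation scheme of [10, 15]. It shows that inequalities of the shape (4) supply the trees that this scheme needs, without time-indexed variables.

**Theorem 10** *For metric travel times, no time windows and all weights $w\ge0$, we have $Z^*\le4.41\,Z_{\rm cut}$.*

**Proof.** Let $(x,t)$ be a rational optimal solution of the relaxation. Put $c=7/2$, $b=c/(c-1)=7/5$ and $\gamma_j=c^j$. Define

$$h(s)=\min\{1,\max\{0,1-b+bs\}\},\qquad u_j=\sum_iw_i\,h(t_i/\gamma_j)\quad(j\in\mathbb Z).$$

Then $h(s)=0$ for $s\le1/c$ and $h(s)=1$ for $s\ge1$. Since $t_i\le C$, we have $u_J=0$.

Suppose $t_i>0$, and let $g$ be the power of $c$ in $(t_i,ct_i]$. The smaller powers sum to $g/(c-1)$, and the larger ones have $h=0$. Hence

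$$\sum_{j\in\mathbb Z}\gamma_j\,h(t_i/\gamma_j)=\frac g{c-1}+(1-b)g+bt_i=bt_i.\tag{13}$$

For $t_i=0$ both ends of (13) are zero.

For a tree containing the depot, let $L$ be twice its length and let $U$ be the weight it misses. For $0\le j\le J$, Lemma 9 gives a random tree with $\mathbb EL\le b\gamma_j$ and $\mathbb EU\le u_j$.

We may also arrange that $\mathbb E[LU]\le\mathbb EL\cdot\mathbb EU$. Indeed, consider the convex hull of the pairs $(L,U)$ of all trees. It contains a coordinatewise minimal point that is at most $(\mathbb EL,\mathbb EU)$. This point is a vertex or lies on an edge of negative slope. It is thus a mixture of at most two trees, of which the longer misses less weight.

Draw such trees independently for $j=0,\dots,J$, with values $(L_j,U_j)$. First visit the customers with $d_i=0$, at time 0, and let $U_{-1}$ be the remaining weight. By Lemma 9 the remaining customers have $t_i\ge\frac12>\gamma_{-1}$, so $U_{-1}\le u_{-1}$. In phase $j$, walk around the $j$-th tree in a direction chosen by a fair coin. Since $U_J=0$, this visits every customer of positive weight. The others are appended at the end.

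Fix the trees, and let $N_j\le U_j$ be the weight still unvisited after phase $j$, with $N_{-1}=U_{-1}$. A customer first visited in phase $j$ waits on average at most $L_j/2$ during that phase. A customer visited later waits $L_j$. So phase $j$ contributes on average at most

$$\tfrac12L_j(N_{j-1}+N_j)\le\tfrac12L_j(U_{j-1}+U_j).$$

Now take expectations over the trees. We use independence for $L_jU_{j-1}$ and the correlation bound for $L_jU_j$. With (13) we obtain

$$Z^*\le\frac b2\sum_{j=0}^J\gamma_j(u_{j-1}+u_j)\le\frac{b(c+1)}2\sum_{j\in\mathbb Z}\gamma_ju_j=\frac{b^2(c+1)}2\sum_iw_it_i.$$

Finally, $b^2(c+1)/2=4.41$. $\square$

With time windows we obtain a guarantee for each customer separately, in the manner of Hall et al. [13]. It respects the earliest departure times but relaxes the latest ones.

**Proposition 11** *Let the travel times be metric. Let the rational vector $t$ satisfy $e_i\le t_i\le l_i$ and the cut inequalities at the levels $1,2,4,\dots,2^k$, where $2^k\ge2\max_il_i$. Then some tour with waiting leaves each customer $i$ at a time in $[e_i,16t_i]\subseteq[e_i,16l_i]$.*

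**Proof.** Customers with $t_i\le\frac14$ have $e_i=0$ and, by Lemma 9, $d_i=0$. Serve them at time 0.

For each level $\gamma$, Lemma 9 with $b=2$ gives a tree of length at most $\gamma$ that contains all customers with $t_i\le\gamma/2$. Walk around this tree during $[2\gamma,4\gamma]$ and serve the customers with $\gamma/4<t_i\le\gamma/2$. These time intervals do not overlap, and each customer is served between $t_i$ and $16t_i$. Shortcut the walk and wait where necessary. $\square$

### 5.3 Stroll inequalities

We now concatenate strolls instead of doubled trees, following Archer and Blasiak [1]. The phases are chosen so that the unvisited weight decreases geometrically, as in Arora and Karakostas [2].

A stroll that ends far from the depot is expensive to close. On the other hand, it must pass its customers that are near the depot well before it ends. We balance these effects by favoring the forward direction and choosing $\kappa$ to match.

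**Theorem 12** *For metric travel times, no time windows and all weights $w\ge0$,*

$$Z^*\le2.673\,Z_{3/10}\qquad\text{and}\qquad Z^*\le2.961\,Z_0.$$

**Proof.** We may assume $W>0$. Fix $f\in[\frac79,1)$ and put

$$\kappa=\frac{9f-7}{1+3f},\qquad D=\sum_iw_id_i,\qquad I=\int_0^W\Lambda(u)\,du.$$

Thus $Z_\kappa=I+\kappa D$.

We first show that $D\le Z_\kappa$. Suppose a stroll $P$ passes through $i$ and ends at $v$, and read $p_{vv}$ as 0. Then $p(P)\ge d_i+p_{iv}\ge d_v$, so

$$\psi(P)\ge(1-\kappa)p(P)\ge(1-\kappa)d_i.$$

Let $r\ge0$. If $u$ is less than the weight of the customers with $d_i>r$, a stroll that misses weight at most $u$ contains one of them. Hence $\Lambda(u)>(1-\kappa)r$. Integrating over $r$ gives $I\ge(1-\kappa)D$, as required.

Next we construct a tour. Fix $\xi\in[0,1)$ and put $u_j=4^{\xi-j}W$ for $j\ge0$. For $j\ge1$, let $P_j$ be a stroll attaining $\Lambda(u_j)$. Let $\ell_j$ be its length and $\rho_j$ the distance from its last node to the depot.

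In phase $j$, close $P_j$ by returning directly to the depot. Traverse this closed walk forward with probability $f$ and backward otherwise. The phase takes time $\ell_j+\rho_j$. After finitely many phases every customer of positive weight has been visited. We then stop and append the others.

Let customer $i$ lie at distance $\alpha$ from the start of $P_j$, measured along $P_j$. The rest of the stroll has length at least $\rho_j-d_i$, so $\alpha\le\ell_j-\rho_j+d_i$. The expected time from the start of the phase until $i$ is reached is therefore at most

$$\begin{aligned}
f\alpha+(1-f)(\ell_j+\rho_j-\alpha)&=(1-f)(\ell_j+\rho_j)+(2f-1)\alpha\\
&\le M_j+(2f-1)d_i,
\end{aligned}$$

where $M_j=f\ell_j-(3f-2)\rho_j$. From $0\le\rho_j\le\ell_j$ and $\frac79\le f<1$ we get $0\le M_j\le\ell_j+\rho_j$.

Let $N_j$ be the weight unvisited after phase $j$, with $N_0=W$. It does not depend on the directions, and $N_j\le u_j$ for all $j\ge0$. Summing the expected visiting times gives

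$$\begin{aligned}
Z^*&\le(2f-1)D+\sum_{j\ge1}\big[(N_{j-1}-N_j)M_j+N_j(\ell_j+\rho_j)\big]\\
&=(2f-1)D+\sum_{j\ge1}\big[N_{j-1}M_j+N_j(\ell_j+\rho_j-M_j)\big].
\end{aligned}$$

The coefficients of $N_{j-1}$ and $N_j$ in the last line are nonnegative. We may thus replace them by $u_{j-1}=4u_j$ and $u_j$. Since

$$3M_j+\ell_j+\rho_j=(1+3f)\ell_j-(9f-7)\rho_j=(1+3f)\,\psi(P_j),$$

we find

$$Z^*\le(2f-1)D+(1+3f)\sum_{j\ge1}u_j\Lambda(u_j).$$

This holds for every $\xi$. As $\xi$ runs through $[0,1)$, the values $u_j$, $j\ge1$, cover $(0,W)$ exactly once, and $du_j=u_j\ln4\,d\xi$. Averaging over $\xi$ yields

$$Z^*\le(2f-1)D+\frac{1+3f}{\ln4}\,I=\frac{1+3f}{\ln4}\,Z_\kappa+\Big(2f-1-\frac{9f-7}{\ln4}\Big)D.\tag{14}$$

For $f=73/81$ we have $\kappa=3/10$. The coefficient of $D$ in (14) is then $\frac{65}{81}-\frac{10}{9\ln4}$, which is positive. Using $D\le Z_\kappa$, we get

$$Z^*\le\Big(\frac{70}{27\ln4}+\frac{65}{81}\Big)Z_{3/10},$$

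and the factor is $2.6726\ldots$ For $f=7/9$ we have $\kappa=0$, and in the same way

$$Z^*\le\Big(\frac{10}{3\ln4}+\frac59\Big)Z_0,$$

where the factor is $2.9600\ldots$ $\square$

The configuration LP of [6] chooses, for each time $\tau$, a distribution over strolls of length at most $\tau$. This distribution must cover every customer at least to the extent to which that customer is scheduled by time $\tau$. Post and Swamy [15, Theorem 4.2] show that for unit weights the value of this LP is at least the stroll bound $Z_0$. Hence we have the following.

**Corollary 13** *For metric travel times, unit weights and no time windows, the configuration LP has integrality gap at most 2.961.*

For unit weights, $Z_\kappa$ is determined by the shortest strolls through at least $k$ customers with a prescribed last node. Computing it is NP-hard. To see this, take $d_i=1$ for all $i$ and travel times 1 or 2 between customers. Then $Z_\kappa=n(n+1)/2$ exactly when the edges of length 1 between customers contain a Hamiltonian path.

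Table 1 collects the bounds.

| relaxation | gap | polynomial time |
|---|---|---|
| inequalities of [8] | at least $n$ (Proposition 8) | for the linearizations (6) |
| cut inequalities | at most 4.41 (Theorem 10) | yes |
| time-indexed LP | at most 3.5912 [15] | within $1+\varepsilon$ |
| stroll bound | at most 2.961 (Theorem 12), previously 3.03 | NP-hard |
| stroll inequality, $\kappa=3/10$ | at most 2.673 (Theorem 12) | NP-hard |

Table 1: Integrality gaps for metric instances with unit weights and no time windows

## 6 Concluding remarks

We have shown that the quadratic inequalities of [8] belong to a larger family, which also contains Queyranne's inequalities. On metric instances without time windows, a polynomially separable part of this family has a constant integrality gap in the original variables. Its strengthening by discounted strolls has a gap below 2.673.

We do not know whether these constants are tight, and we have not tested the inequalities computationally. The main question left open by our analysis is whether the gain from the discount can be retained when the stroll subproblems are replaced by relaxations that are solvable in polynomial time.

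## References

[1] A. Archer, A. Blasiak, Improved approximation algorithms for the minimum latency problem via prize-collecting strolls, *Proc. 21st SODA* (2010).

[2] S. Arora, G. Karakostas, Approximation schemes for minimum latency problems, *SIAM J. Comput.* 32 (2003).

[3] J. Bang-Jensen, A. Frank, B. Jackson, Preserving and increasing local edge-connectivity in mixed graphs, *SIAM J. Discrete Math.* 8 (1995).

[4] A. Blum, P. Chalasani, D. Coppersmith, W. Pulleyblank, P. Raghavan, M. Sudan, The minimum latency problem, *Proc. 26th STOC* (1994).

[5] A. Blum, S. Chawla, D.R. Karger, T. Lane, A. Meyerson, M. Minkoff, Approximation algorithms for orienteering and discounted-reward TSP, *SIAM J. Comput.* 37 (2007).

[6] D. Chakrabarty, C. Swamy, *Facility location with client latencies: linear-programming based techniques for minimum-latency problems*, arXiv:1009.2452, 2010.

[7] K. Chaudhuri, B. Godfrey, S. Rao, K. Talwar, Paths, trees, and minimum latency tours, *Proc. 44th FOCS* (2003).

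[8] C.A. van Eijl, *A polyhedral approach to the delivery man problem*, Memorandum COSOR 95-19, Eindhoven University of Technology, 1995.

[9] M.X. Goemans, A supermodular relaxation for scheduling with release dates, *Proc. 5th IPCO* (1996).

[10] M.X. Goemans, J. Kleinberg, An improved approximation ratio for the minimum latency problem, *Math. Programming* 82 (1998).

[11] M.X. Goemans, D.P. Williamson, A general approximation technique for constrained forest problems, *SIAM J. Comput.* 24 (1995).

[12] M. Grötschel, L. Lovász, A. Schrijver, *Geometric algorithms and combinatorial optimization*, Springer, Berlin, 1988.

[13] L.A. Hall, A.S. Schulz, D.B. Shmoys, J. Wein, Scheduling to minimize average completion time: off-line and on-line approximation algorithms, *Math. Oper. Res.* 22 (1997).

[14] G. Heilporn, J.-F. Cordeau, G. Laporte, The delivery man problem with time windows, *Discrete Optim.* 7 (2010).

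[15] I. Post, C. Swamy, *Linear-programming based approximation algorithms for multi-vehicle minimum latency problems*, arXiv:1411.4573, 2014.

[16] M. Queyranne, Structure of a simple scheduling polyhedron, *Math. Programming* 58 (1993).

[17] R. Sitters, *Polynomial time approximation schemes for the traveling repairman and other minimum latency problems*, arXiv:1307.4289, 2013.
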